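# On the Convergence of Smoothed Multi-Level Compositional Gradient Descent Ascent under Heavy Tails and at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Gao showed that $O(\kappa^{3/2}/\epsilon^3)$ stochastic queries find, in expectation, an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of a multi-level compositional nonconvex-PL minimax problem. They assume bounded variance and uniformly smooth samples. We show that the same budget achieves considerably more. With uniformly smooth samples, a noise moment of order $3/2$ suffices, and no lower order does. With bounded variance, mean-square smoothness suffices, and the failure probability can be made $\exp(-\tilde\Omega(\sqrt\kappa/\epsilon))$.

In general, let the noise have a moment of order $p\in(1,2]$, and let the samples be smooth in the moment of order $q\in[2,\infty]$. Put $\delta=\epsilon/\sqrt\kappa$ and $p'=p/(p-1)$. For small $\epsilon$, the optimal number of queries at failure probability $\eta$ is
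$$\delta^{-\max\{3,\;2+p'/q\}}+\delta^{-p'}\log(1/\eta),$$
up to a power of $\log\log(1/\eta)$ in the second term and, when $q=p'>2$, a polylogarithmic factor in the first.

## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}F(x,y):=f(G(x),y),\qquad G=g^{(K)}\circ\cdots\circ g^{(1)}.\tag{1}$$
Here $g^{(k)}=\mathbb E[g^{(k)}(\cdot;\xi^{(k)})]$ and $f=\mathbb E[f(\cdot,\cdot;\zeta)]$ are accessible only through samples. The objective is nonconvex in $x$ and satisfies a Polyak–Łojasiewicz (PL) condition in $y$, with condition number $\kappa$. Deep AUC maximization and multi-instance learning lead to problems of this form [1].

Zhang and Gao [1, Theorem 4.1 and Corollary 4.2] combine smoothing with variance reduction and obtain the rate $O(\kappa^{3/2}/\epsilon^3)$. A lower bound of the same order has since been proved for zero-respecting methods under strong concavity and averaged smoothness [2]. The remaining room for improvement is therefore in the hypotheses and in the strength of the guarantee. Existing techniques lose the rate in both places. Infinite variance worsens the known exponents even for minimization [4, 5], and union bounds or independent restarts multiply the leading term by a logarithm. We therefore ask: **how heavy may the noise be, and how small may the failure probability be, at the cost $O(\kappa^{3/2}/\epsilon^3)$?**

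**Table 1.** Query bounds. Here $\delta=\epsilon/\sqrt\kappa$, and $\tilde\Lambda$ is $\log(1/\eta)$ times a power of $\log\log(e/\eta)$. The last row has an extra factor $\log^3(e/\delta)$ in its first term when $q=p'>2$.

| Result | Problem | Moments $(p,q)$ | Queries | Guarantee |
|---|---|---|---|---|
| [4] | minimization | $(p,\infty)$ | $\tilde O(\epsilon^{-1-p'})$ | high probability |
| [5] | minimization | $(p,2)$ | $O(\epsilon^{-2-p'/2}+\epsilon^{-p'})$ | expectation |
| [3] | nonconvex-PL | light tails | $O(\delta^{-4}+\delta^{-2}\log\frac1\eta)$ | high probability |
| [1] | (1) | $(2,\infty)$ | $O(\delta^{-3})$ | expectation |
| Thm. 5.1 | (1) | $(p,\infty)$ or $(2,2)$ | $O(\delta^{-3}+\delta^{-p'}\tilde\Lambda)$ | high probability |
| Thm. 5.1 | (1) | all $(p,q)$ | $O(\delta^{-\max\{3,2+p'/q\}}+\delta^{-p'}\tilde\Lambda)$ | high probability |

The contributions are as follows.

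- We keep the rate of [1], with no logarithmic loss, when the noise has only a moment of order $3/2$. To our knowledge this is new even for minimization, where the exponents of [4] and [5] at $p=3/2$ are $4$ and $7/2$.
- The cost of confidence is additive. The guarantee concerns one returned point, and the query bound holds on every run.
- Uniform smoothness of the samples is replaced by a moment condition, and the PL inequality by a truncated version with slack.
- We prove matching lower bounds, up to the factors noted above, for all randomized algorithms.

## 2 Related Work

### 2.1 Stochastic Compositional Minimization Optimization

SPIDER [6] and STORM [7] give the rate $\epsilon^{-3}$ under bounded variance, and [8, 9] extend it to multi-level compositions. This rate is optimal under mean-square smoothness [10]. For heavy tails, Liu, Zhang and Zhou [4] treat uniformly smooth samples, and Fradin et al. [5] obtain tight bounds for smoothness moments $q\le2$. The exponent $2+p'/q$ appears in [5] for that range.

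Our estimator is built from known components: nested and tree-structured gradient differences [12, 13], clipping [14], and normalized steps [15]. What is new is the allocation of accuracy, clipping radii and confidence across the scales of the tree. Our lower bounds use the rare-event noise of [10] and a Gaussian form of the dense weak hiding of Peng, Tang and Jia [11].

### 2.2 Stochastic Compositional Minimax Optimization

The smoothing technique and the potential function used below come from [16] and, in the PL case, from [17]. The two-level problem was solved at rate $\kappa^3\epsilon^{-3}$ in [18], before the improvement in [1]. Merely concave duals are studied in [19]. Without nested expectations, Khan and Xu [20] treat Kurdyka–Łojasiewicz (KL) duals. Laguel et al. [3] obtain an additive confidence term for the average over iterates, under light tails and at rate $\kappa^2\epsilon^{-4}$. We pass from minimization to minimax lower bounds by the quadratic lifting of [2].

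## 3 Preliminaries

### 3.1 Notations

Write $\Phi(x)=\sup_yF(x,y)$. Let $\mathsf n(v)=v/\|v\|$, with $\mathsf n(0)=0$, and let $\mathrm{clip}_\tau$ be the projection onto the ball of radius $\tau$. For $H=(h^{(0)},\dots,h^{(K)})$ and independent samples $\hat\xi=(\xi^{(1)},\dots,\xi^{(K)},\zeta)$, define
$$D(H,y;\hat\xi)=\Big(\nabla g^{(1)}(h^{(0)};\xi^{(1)})\cdots\nabla g^{(K)}(h^{(K-1)};\xi^{(K)})\nabla_1f(h^{(K)},y;\zeta),\ \ \nabla_2f(h^{(K)},y;\zeta)\Big).$$
Sample values and derivatives are unbiased. Hence the mean of $D$ satisfies $D(H^\star(x),y)=\nabla F(x,y)$, where $H^\star(x)=(x,g^{(1)}(x),\dots,G(x))$. A *query* evaluates one sample of one level, with its derivative, at one point.

### 3.2 Assumptions

Fix $p\in(1,2]$, $q\in[2,\infty]$ and $L\ge1$. The first two assumptions apply to each $\psi\in\{g^{(1)},\dots,g^{(K)},D\}$ and all $w,w'$.

**Assumption 3.1 (Smoothness).** $\|\psi(w;\xi)-\psi(w';\xi)\|_{L^q}\le L\|w-w'\|$.

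**Assumption 3.2 (Noise).** $\|\psi(w;\xi)-\psi(w)\|_{L^p}\le L$.

The mean maps are then $L$-Lipschitz, so $\nabla F$ is Lipschitz. After rescaling $f$, we assume that $\nabla F$ is $1$-Lipschitz.

**Assumption 3.3 (Relaxed PL condition).** $\Phi$ is finite. With $M=\sup\|\nabla_xF\|\in[0,\infty]$, there are $\kappa\ge1$ and $\epsilon_0\ge0$ such that, for all $x,y$,
$$\min\{\Phi(x)-F(x,y),\,M^2\}\le\tfrac\kappa2\|\nabla_yF(x,y)\|^2+\epsilon_0^2 .$$

We are given a starting point and a finite bound
$$\Delta\ge[\Phi(x_0)-\inf\Phi]+[\Phi(x_0)-F(x_0,y_0)]+\|\nabla_xF(x_0,y_0)\|^2 .$$
In the upper bounds, $C$ and $O(\cdot)$ hide dependence on $K,L,\Delta,p,q$ only.

The setting of [1] is contained in the case $(p,q)=(2,\infty)$, $\epsilon_0=0$, because products of bounded Lipschitz maps are bounded and Lipschitz. Bounded variance of the inner values is used in [1, Lemma B.5].

**Remark 3.4.** As stated, [1] also assumes $\|\nabla_2f\|\le C_f$. Together with the global PL inequality, this forces $F(x,\cdot)$ to be constant. Indeed, along gradient ascent flow the gap $\mathsf g=\Phi-F\le\kappa C_f^2/2$ decays exponentially, and $\|\dot y\|\le-\frac{d}{dt}\sqrt{2\kappa\mathsf g}$. The end-point map $\Pi$ of the flow (compare [21]) is thus continuous, with $\|\Pi(y)-y\|\le\kappa C_f$. Brouwer's theorem applied to $y\mapsto y'+y-\Pi(y)$ shows that every $y'$ is a maximizer.

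We compare with the non-degenerate reading of [1], in which only $\nabla_1f$ is bounded. Assumption 3.3 also admits non-degenerate Lipschitz objectives, such as $-\frac12\sqrt{1+(y-x)^2}$.

**Definition 3.5.** A pair $(x,y)$ is $(\epsilon_1,\epsilon_2)$-stationary if $\|\nabla_xF\|\le\epsilon_1$ and $\|\nabla_yF\|\le\epsilon_2$ there. Its *score* is
$$\mathcal S(x,y)=\kappa^{-1/2}\|\nabla_xF(x,y)\|+\|\nabla_yF(x,y)\|.$$

A score of at most $\delta:=\epsilon/\sqrt\kappa$ implies $(\epsilon,\epsilon/\sqrt\kappa)$-stationarity. We also write
$$\vartheta=\max\{3,\,2+p'/q\},\qquad \mathsf l(s)=\begin{cases}\log^3(e/s)&\text{if }q=p'>2,\\1&\text{otherwise.}\end{cases}$$

### 3.3 Challenges

**The algorithmic difficulty is the cost of refreshing an estimate.** Estimating a mean to accuracy $\delta$ takes $\delta^{-p'}$ samples, which is too expensive to repeat often. Differences behave better. For $q=\infty$, a difference across a distance $R\ge1$ has variance $O(R^{2-p})$. Since this is sublinear in $R$, long differences are cheap per unit of distance travelled. Exploiting this requires all distance scales at once.

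**The analytical difficulty is that the estimates cannot all be accurate.** Requiring this would cost a logarithmic factor, so only the average error can be controlled. Two problems follow. An inaccurate inner estimate must not make the input of the next level jump. Also, a small average score does not identify an individual good iterate.

## 4 Algorithm 1: Normalized Smoothed Descent Ascent

### 4.1 Algorithmic Design

Fix a step length $s=2^{-J}$ with $J\ge1$, the horizon $T=s^{-2}$, and a confidence parameter $\Lambda\ge1$. Put $\bar L=9(2L)^K$ and
$$\gamma=\frac{q(2-p)}{q-p},\qquad\bar\gamma=\max\{\gamma,1\},\qquad J_*=J+\Big\lfloor J\min\Big\{\frac{p'-2}{\bar\gamma},1\Big\}\Big\rfloor,\qquad R_j=2^js .$$
By convention, $\gamma=0$ if $p=2$, and $\gamma=2-p$ if $q=\infty$. Always $\gamma\in[0,2]$. For $p<2$ one has $(p'-2)/\gamma=p'-1-p'/q$. It follows that $\gamma=1$ exactly when $q=p'>2$, and that in all cases
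$$\vartheta=1+p'-(p'-2)/\bar\gamma.\tag{2}$$

For $0\le j<J_*$, set $V_j=\min\{R_j^2,R_j^\gamma\}$ and $W=\sum_{j<J_*}(V_j/R_j)^{1/3}$. The accuracies and clipping radii are
$$\alpha_j=s\Big[\frac{(V_j/R_j)^{1/3}}{W}+2^{(j-J_*)/4}\Big],\quad\tau_j=\frac{4\bar L^4V_j}{\alpha_j},\qquad\alpha_{J_*}=s,\quad\tau_{J_*}=(2\bar L)^{p'}s^{1-p'}.\tag{3}$$

**The tracker.** A tracker for $\psi$ receives points $w_0,\dots,w_{T-1}$ one at a time. At $t=0$, it estimates $\psi(w_0)$ by Lemma A.1, with accuracy $s$ and failure probability $e^{-\Lambda}$.

The *scale* of $t\ge1$ is the largest $j\le J_*$ such that $2^j$ divides $t$. The *parent* of $t$ is $t^-=t-2^j$ if $j<J_*$, and $t^-=0$ if $j=J_*$. Let $m_j$ be the number of times of scale $j$, and ignore an empty scale. Using fresh samples, the tracker returns
$$\hat\psi_t=\hat\psi_{t^-}+\frac1{B_j}\sum_{i=1}^{B_j}\mathrm{clip}_{\tau_j}\big(\psi(w_t;\xi_i)-\psi(w_{t^-};\xi_i)\big),\qquad B_j=\Big\lceil\Big(1+\frac\Lambda{m_j}\Big)\frac{\tau_j}{\alpha_j}\Big\rceil.\tag{4}$$
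The factor $\Lambda/m_j$ shares the cost of confidence among all times of scale $j$.

> **Algorithm 1.** Set $z_0=x_0$ and $\lambda_k=4(2L)^ks$. Run one tracker for each of $g^{(1)},\dots,g^{(K)},D$. For $t=0,\dots,T-1$:
>
> 1. Set $h_t^{(0)}=x_t$. For $k=1,\dots,K$, obtain $\hat h_t^{(k)}$ from the tracker of $g^{(k)}$ at $h_t^{(k-1)}$. Set $h_0^{(k)}=\hat h_0^{(k)}$ if $t=0$, and otherwise
> $$h_t^{(k)}=h_{t-1}^{(k)}+\lambda_k\,\mathsf n\big(\hat h_t^{(k)}-h_{t-1}^{(k)}\big).$$
> 2. Obtain $(u_t,v_t)$ from the tracker of $D$ at $(H_t,y_t)$, where $H_t=(h_t^{(0)},\dots,h_t^{(K)})$.
> 3. Update
> $$x_{t+1}=x_t-4s\,\mathsf n\big(u_t+2(x_t-z_t)\big),\quad y_{t+1}=y_t+s\,\mathsf n(v_t),\quad z_{t+1}=z_t+\frac{s}{8\sqrt\kappa}\,\mathsf n(x_t-z_t).$$

### 4.2 Theoretical Analysis

**Theorem 4.1.** *Under Assumptions 3.1–3.3, Algorithm 1 makes $O(\mathsf l(s)s^{-\vartheta}+\Lambda s^{-p'})$ queries on every run. With probability at least $1-3(K+1)e^{-\Lambda}$,*
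$$\frac1T\sum_{t=0}^{T-1}\mathcal S(x_t,y_t)\le C_\star s+\frac{8\epsilon_0}{\sqrt\kappa},$$
*where $C_\star\ge1$ depends only on $K,L,\Delta$.*

**Proof Sketch.** The input of every tracker moves by $O(s)$ per iteration, whatever the noise does. An exponential-moment bound at each scale then gives average tracking error $O(s)$. Step 1 preserves this bound from one level to the next. Because the updates are normalized, errors enter the descent inequality linearly, so an average bound is enough. Appendix A contains the full proof.

## 5 Algorithm 2: Stagewise Selection

### 5.1 Algorithmic Design

It remains to extract one good iterate. Validating $\Theta(\Lambda)$ candidates separately at full confidence, in the manner of [22], would cost $\delta^{-p'}\Lambda^2$. We instead eliminate candidates in stages, as in median elimination [23] and the biased-coin search of [24].

> **Algorithm 2.** Let $I$ be the least integer with $n_0:=4^I\ge8\Lambda$. Draw $n_0$ iterates of Algorithm 1 independently and uniformly. Repeat $I$ times:
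>
> 1. If $n$ candidates remain, estimate each score from fresh samples, with accuracy $\delta/(4I)$ and failure probability $e^{-16n_0/n}$.
> 2. Keep the $n/4$ candidates with the smallest estimates.
>
> Return the last candidate.

### 5.2 Theoretical Analysis

**Theorem 5.1 (Main theorem).** *Suppose Assumptions 3.1–3.3 hold. Let $\epsilon\in(0,1]$ with $\epsilon\ge128\epsilon_0$, and let $\eta\in(0,1/4]$. Take $\Lambda=\log((3K+5)/\eta)$, and let $s$ be the largest power of two not exceeding $\delta/(16C_\star)$. With probability at least $1-\eta$, Algorithms 1 and 2 return an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point. They use $O(\kappa/\epsilon^2)$ descent-ascent steps and, on every run,*
$$O\Big(\mathsf l(\delta)\,\delta^{-\vartheta}+\delta^{-p'}\log\tfrac1\eta\,\big(\log\log\tfrac e\eta\big)^{p'+1}\Big)$$
*queries.*

**Corollary 5.2.** *Suppose $q>p'$ or $p=2$. Then $O(\kappa^{3/2}/\epsilon^3)$ queries suffice for each of the following.*

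1. *If $p\ge3/2$: an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point with probability at least $0.99$.*
2. *If $p>3/2$: such a point with failure probability at most $\exp\big(-\delta^{p'-3}/\log^{p'+1}(e/\delta)\big)$. For $p=2$ this is $\exp(-\tilde\Omega(\sqrt\kappa/\epsilon))$.*
3. *If $p>3/2$: a point with $\mathbb E[\|\nabla_xF\|^2+\kappa\|\nabla_yF\|^2]=O(\epsilon^2)$.*

Part 3 is the guarantee that [1] gives for a random iterate, now under weaker assumptions. Part 2 strengthens that guarantee even under the assumptions of [1]. The proofs are in Appendix B.

**Remark 5.3.** Suppose $\|\nabla_yF\|\ge\mu(\Phi-F)^\theta$ with $\theta\in[1/2,1]$. Then Assumption 3.3 holds for every $\epsilon_0>0$, with $\kappa=\max\{1,2\mu^{-2}\epsilon_0^{2-4\theta}\}$. Taking $\epsilon_0=\epsilon/128$ in Corollary 5.2 gives $O(\epsilon^{-6\theta})$ queries for fixed $\mu$. The exponent of [20] thus extends to unconstrained multi-level problems with heavy tails.

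## 6 Lower Bounds

An algorithm in this section may be randomized, may query arbitrary points, and may revisit any sample.

**Theorem 6.1.** *There are constants $C_0,c>0$, depending at most on $p$, with the following property. Let $\kappa\ge6$, $\epsilon\le c/\sqrt\kappa$ and $\eta\le1/4$. Consider all instances, in all dimensions, that satisfy Assumptions 3.1–3.3 with $L=\Delta=C_0$ and $\epsilon_0=0$. Suppose an algorithm makes at most $N$ queries and, on each such instance, returns an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point with probability at least $1-\eta$. Then*
$$N\ge c\big(\delta^{-\vartheta}+\delta^{-p'}\log(1/\eta)\big).$$

The hard instances in Appendix C are strongly concave in $y$. Comparing the exponents in Theorems 5.1 and 6.1 gives the following characterization.

**Corollary 6.2.** *At constant confidence, the rate $\kappa^{3/2}/\epsilon^3$ is attainable, up to the factor $\mathsf l(\delta)$, if and only if $p\ge3/2$ and $1/p+1/q\le1$.*

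## 7 Conclusion

The rate of [1] does not require finite variance, and it is compatible with exponentially small failure probability. The exponents are now determined for all $p\in(1,2]$ and $q\in[2,\infty]$. Two gaps remain between the bounds: the factor $\mathsf l(\delta)$ on the curve $q=p'>2$, and the power of $\log\log(1/\eta)$. Unlike the method of [1], ours uses mini-batches throughout, and all of them are counted. We have not optimized the dependence on $K$ or treated the translation to stationarity of $\Phi$.

## A Appendix: Normalized Smoothed Descent Ascent

### A.1 Useful Lemmas

We repeatedly use the elementary inequality
$$\langle v,\mathsf n(\hat v)\rangle\ge\|v\|-2\|\hat v-v\|.\tag{5}$$

**Lemma A.1 (Robust mean, after [25]).** *Let $\|Z-\mathbb EZ\|_{L^p}\le L$, $\alpha\in(0,1]$ and $\beta\ge1$. From $O(\alpha^{-p'}\beta)$ independent copies of $Z$, one can estimate $\mathbb EZ$ within $\alpha$, except with probability $e^{-\beta}$.*

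*Proof.* Symmetrization and Jensen's inequality give
$$\mathbb E\Big\|\sum_{i\le n}(Z_i-\mathbb EZ)\Big\|^p\le2^p\,\mathbb E\Big(\sum_{i\le n}\|Z_i-\mathbb EZ\|^2\Big)^{p/2}\le2^pnL^p .$$
So the mean of $\lceil(24L/\alpha)^{p'}\rceil$ copies is within $\alpha/3$ of $\mathbb EZ$ with probability at least $3/4$. Form $\lceil8\beta\rceil$ such means. By Hoeffding's inequality, more than half are this accurate, except with probability $e^{-\beta}$. On that event, some mean lies within $2\alpha/3$ of more than half of the means, and any such mean is within $\alpha$ of $\mathbb EZ$. ∎

**Lemma A.2 (Clipped mean).** *Let $\nu\in(1,2]$, $\|\mathbb EZ\|\le\tau/2$ and $\mathbb E\|Z-\mathbb EZ\|^\nu\le\alpha\tau^{\nu-1}$. Let $\varepsilon$ be the average of $B$ independent copies of $\mathrm{clip}_\tau(Z)-\mathbb EZ$. If $\beta:=B\alpha/\tau\ge1$, then*
$$\mathbb E\exp\big(\beta\|\varepsilon\|/(2\alpha)\big)\le e^{3\beta}.$$

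*Proof.* Write $\tilde Z=\mathrm{clip}_\tau(Z)$. The bias satisfies
$$\|\mathbb E\tilde Z-\mathbb EZ\|\le\mathbb E(\|Z-\mathbb EZ\|-\tau/2)_+\le(\tau/2)^{1-\nu}\alpha\tau^{\nu-1}\le2\alpha .$$
Clipping is nonexpansive and fixes $\mathbb EZ$. Hence $\|\tilde Z-\mathbb EZ\|\le\min\{\|Z-\mathbb EZ\|,2\tau\}$, and $\tilde Z$ has variance at most $2\alpha\tau$.

The Pinelis–Sakhanenko inequality [26] states that independent centered vectors $X_i$ in a Hilbert space satisfy, for $\lambda>0$,
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_iX_i\Big\|\Big)\le\prod_i\mathbb E\big(e^{\lambda\|X_i\|}-\lambda\|X_i\|\big).$$
Take $X_i=\tilde Z_i-\mathbb E\tilde Z$ and $\lambda=1/(2\tau)$. Since $e^x-x\le1+x^2$ on $[0,1]$, the right side is at most $e^{\beta/2}$. After adding the bias, the expectation in the lemma is at most $2e^{3\beta/2}\le e^{3\beta}$. ∎

**Lemma A.3 (Tracker).** *Let $\psi$ satisfy Assumptions 3.1 and 3.2. Suppose each $w_t$ is determined before the tracker draws its samples for time $t$, and $\|w_t-w_{t-1}\|\le\bar Ls$ always. With probability at least $1-3e^{-\Lambda}$,*
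$$\|\hat\psi_0-\psi(w_0)\|\le s,\qquad\frac1T\sum_{t<T}\|\hat\psi_t-\psi(w_t)\|\le65s .$$
*The tracker makes $O(\mathsf l(s)s^{-\vartheta}+\Lambda s^{-p'})$ queries.*

*Proof.* **One increment.** Condition on the past. Let $t$ have scale $j$, and put $Z=\psi(w_t;\xi)-\psi(w_{t^-};\xi)$.

If $j<J_*$, then
$$\|\mathbb EZ\|\le\bar L^2R_j,\qquad\|Z-\mathbb EZ\|_{L^p}\le2\bar L^2,\qquad\|Z-\mathbb EZ\|_{L^q}\le2\bar L^2R_j .$$
We have $\frac12=\frac{1-\gamma/2}p+\frac{\gamma/2}q$ and $q\ge2$. Hölder's inequality therefore gives
$$\mathbb E\|Z-\mathbb EZ\|^2\le4\bar L^4V_j=\alpha_j\tau_j .$$
Also $\alpha_j\le2s$, and $V_j\ge sR_j$ because $s\le R_j\le1/s$. Thus $\tau_j\ge2\bar L^2R_j$, and Lemma A.2 applies with $\nu=2$.

If $j=J_*$, then $\|\mathbb EZ\|\le\bar L^2/s\le\tau_j/2$, and $\mathbb E\|Z-\mathbb EZ\|^p\le(2\bar L)^p=\alpha_j\tau_j^{p-1}$. Lemma A.2 applies with $\nu=p$.

**One scale.** Let $\varepsilon_t$ be the error of the increment in (4). Put $\beta_j=B_j\alpha_j/\tau_j\ge1+\Lambda/m_j$. Successive conditioning and Markov's inequality give
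$$\Pr\Big[\frac1{m_j}\sum_{t\text{ of scale }j}\|\varepsilon_t\|>8\alpha_j\Big]\le e^{-4\beta_jm_j+3\beta_jm_j}\le e^{-m_j-\Lambda}.$$
For $j<J_*$, the counts $m_j=T/2^{j+1}$ are distinct powers of two, so these probabilities sum to at most $e^{-\Lambda}$. The top scale and the initial estimate each contribute at most another $e^{-\Lambda}$.

**All scales.** An increment at a time $t$ of scale $j$ enters exactly the estimates at times $t,\dots,t+2^j-1$. Since $2^j/T\le1/m_j$, outside the failure events the average error is at most $s+8\sum_j\alpha_j$. By (3), $\sum_j\alpha_j\le8s$.

**Cost.** The initial estimate costs $O(\Lambda s^{-p'})$. The increments cost $O\big(T+\sum_j(m_j+\Lambda)\tau_j/\alpha_j\big)$.

Write $R_*=R_{J_*}$ and $\hat R=\min\{s^{-(p'-2)/\bar\gamma},s^{-1}\}$, so that $\hat R/2\le R_*\le\hat R$. From $m_j\le1/(sR_j)$ and the first summand of $\alpha_j$,
$$\sum_{j<J_*}\frac{m_jV_j}{\alpha_j^2}\le s^{-3}W^3 .$$
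Here $W^3=O(1)$ if $\gamma<1$, $W^3=O(J^3)$ if $\gamma=1$, and $W^3=O(R_*^{\gamma-1})$ if $\gamma>1$. By (2), the sum is $O(\mathsf l(s)s^{-\vartheta})$ in each case.

From $V_j\le R_j^{\bar\gamma}$ and the second summand of $\alpha_j$,
$$\sum_{j<J_*}\frac{V_j}{\alpha_j^2}\le s^{-2}\sum_{j<J_*}R_j^{\bar\gamma}\Big(\frac{R_*}{R_j}\Big)^{1/2}=O(s^{-2}R_*^{\bar\gamma})=O(s^{-p'}).$$
At the top scale, $\tau_{J_*}/\alpha_{J_*}=O(s^{-p'})$, and (2) gives $m_{J_*}s^{-p'}\le s^{-1-p'}/R_*\le2s^{-\vartheta}+2s^{-p'}$. Adding these bounds proves the claim. ∎

**Lemma A.4 (Following a slow target).** *Suppose $\|\mu_t-\mu_{t-1}\|\le\lambda/2$ and $h_t=h_{t-1}+\lambda\,\mathsf n(\hat h_t-h_{t-1})$. Put $r_t=\|h_t-\mu_t\|$ and $e_t=\|\hat h_t-\mu_t\|$. Then*
$$\sum_{t<T}r_t\le\frac{r_0^2}\lambda+\frac54\lambda T+4\sum_{t<T}e_t .$$

*Proof.* Let $\tilde r_t=\|h_{t-1}-\mu_t\|\le r_{t-1}+\lambda/2$. By (5), $r_t^2\le(\tilde r_t-\lambda)^2+4\lambda e_t$. The square is at most $(r_{t-1}-\lambda/2)^2$ if $\tilde r_t\ge\lambda$, and at most $\lambda^2$ otherwise. Hence
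$$\lambda r_{t-1}\le r_{t-1}^2-r_t^2+\tfrac54\lambda^2+4\lambda e_t .$$
Sum over $1\le t<T$, and add $\lambda r_{T-1}\le r_{T-1}^2+\lambda^2/4$. ∎

Following [16, 17], define
$$\mathcal L(x,y,z)=F(x,y)+\|x-z\|^2,\qquad d(y,z)=\min_x\mathcal L(x,y,z),\qquad\Psi(z)=\min_x\{\Phi(x)+\|x-z\|^2\},$$
and let $\mathcal P=\mathcal L-2d+2\Psi$.

Both minimized functions are $1$-strongly convex. Their minimizers $x^*(y,z)$ and $x^*(z)$ are therefore $2$-Lipschitz in $z$, and the first is $1$-Lipschitz in $y$. The envelope formulas read
$$\nabla_yd=\nabla_yF(x^*(y,z),y),\qquad\nabla_zd=2(z-x^*(y,z)),\qquad\nabla\Psi=2(z-x^*(z)).$$
Consequently, $\nabla\mathcal P$ is Lipschitz with an absolute constant.

**Lemma A.5 (Descent).** *Let $E_t=\|(u_t,v_t)-\nabla F(x_t,y_t)\|$ and $\mathcal P_t=\mathcal P(x_t,y_t,z_t)$. On every run,*
$$\mathcal P_{t+1}\le\mathcal P_t-\frac s8\mathcal S(x_t,y_t)+10sE_t+\frac{s\epsilon_0}{\sqrt\kappa}+Cs^2,$$
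*with $C$ absolute. Moreover, $\mathcal P_0-\inf\mathcal P\le\Delta$.*

*Proof.* Drop the index $t$, and write $a=\nabla_x\mathcal L$, $b=\nabla_yF(x,y)$ and $b^*=\nabla_yd$. Strong convexity gives $\|b-b^*\|\le\|x-x^*(y,z)\|\le\|a\|$. It also gives
$$\tfrac12\|x^*(z)-x^*(y,z)\|^2\le\mathcal L(x^*(z),y,z)-d\le\Psi-d\le\Phi(x^*(y,z))-F(x^*(y,z),y).$$
Both minimizers lie within $M/2$ of $z$, so their distance is at most $M$. Applying Assumption 3.3 at $(x^*(y,z),y)$, we obtain
$$\|x^*(z)-x^*(y,z)\|\le\sqrt{\kappa\|b^*\|^2+2\epsilon_0^2}\le\sqrt\kappa(\|a\|+\|b\|)+2\epsilon_0 .$$

The partial gradients of $\mathcal P$ are
$$\nabla_x\mathcal P=a,\qquad\nabla_y\mathcal P=-b+2(b-b^*),\qquad\nabla_z\mathcal P=2(z-x)+4\big(x^*(y,z)-x^*(z)\big).$$
By (5), their inner products with the three steps are at most, respectively,
$$-4s(\|a\|-2E),\qquad-s(\|b\|-2E-2\|a\|),\qquad-\frac{s\|x-z\|}{4\sqrt\kappa}+\frac s2(\|a\|+\|b\|)+\frac{s\epsilon_0}{\sqrt\kappa}.$$
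These sum to
$$-s\Big[\frac32\|a\|+\frac12\|b\|+\frac{\|x-z\|}{4\sqrt\kappa}\Big]+10sE+\frac{s\epsilon_0}{\sqrt\kappa}.$$
The bracket is at least $\mathcal S/8$, because $\nabla_xF=a-2(x-z)$. Smoothness of $\mathcal P$ contributes the remainder $Cs^2$.

Finally, $\mathcal P\ge\Psi\ge\inf\Phi$. At the start, $z_0=x_0$, so $\Psi(z_0)\le\Phi(x_0)$ and $d(y_0,z_0)\ge F(x_0,y_0)-\frac12\|\nabla_xF(x_0,y_0)\|^2$. These inequalities give the last claim. ∎

### A.2 Proof of Theorem 4.1

By construction, $\|h_t^{(k)}-h_{t-1}^{(k)}\|\le\lambda_k$ for $0\le k\le K$. The input of every tracker therefore moves by at most $s+\sum_k\lambda_k\le\bar Ls$. Lemma A.3 gives the query bound. Its error bounds hold for all $K+1$ trackers with probability at least $1-3(K+1)e^{-\Lambda}$. We work on this event.

The target $\mu_t=g^{(k)}(h_t^{(k-1)})$ moves by at most $L\lambda_{k-1}=\lambda_k/2$. Lemma A.4 gives
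$$\frac1T\sum_{t<T}\|h_t^{(k)}-g^{(k)}(h_t^{(k-1)})\|\le Cs .$$
Since each $g^{(k)}$ is $L$-Lipschitz, induction on $k$ yields $\frac1T\sum_t\|H_t-H^\star(x_t)\|\le Cs$. Since $D$ is $L$-Lipschitz, the bound for its tracker then gives $\frac1T\sum_tE_t\le Cs$. These constants depend only on $K$ and $L$.

Summing Lemma A.5 over $t$, we obtain
$$\frac1T\sum_{t<T}\mathcal S(x_t,y_t)\le\frac{8\Delta}{sT}+Cs+\frac{8\epsilon_0}{\sqrt\kappa}.$$
The first term equals $8\Delta s$. ∎

## B Appendix: Stagewise Selection

### B.1 Proof of Theorem 5.1

On the event of Theorem 4.1, the average score is at most $\delta/8$. Hence at least three quarters of the iterates have score at most $\delta/2$. By Hoeffding's inequality, at least half of the initial candidates do too, except with probability $e^{-n_0/8}\le e^{-\Lambda}$.

To estimate a score, apply Lemma A.1 successively to $g^{(1)},\dots,g^{(K)}$ and $D$, each at the previously estimated input. The mean maps are Lipschitz, so accuracy $\alpha$ and failure probability $e^{-\beta}$ cost $O(\alpha^{-p'}\beta)$ queries.

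Consider a stage with $n$ candidates. The estimates are conditionally independent. More than $n/8$ of them fail with probability at most $2^ne^{-2n_0}\le e^{-n_0}$. Over all stages, this probability is at most $Ie^{-n_0}\le e^{-\Lambda}$.

Suppose that at most $n/8$ estimates fail, and that at least half of the candidates have score at most $\omega$. Then at least $3n/8$ estimates are at most $\omega+\delta/(4I)$, so every retained candidate has an estimate this small. At most half of the $n/4$ retained estimates have failed. Thus at least half of the retained candidates have score at most $\omega+\delta/(2I)$.

Start from $\omega=\delta/2$. After $I$ stages, the single remaining candidate has score at most $\delta$. The total failure probability is at most $(3K+5)e^{-\Lambda}=\eta$.

Each stage costs $O(n_0(I/\delta)^{p'})$ queries, where $n_0=O(\log(1/\eta))$ and $I=O(\log\log(e/\eta))$. Adding the cost of Algorithm 1 completes the proof. ∎

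### B.2 Proof of Corollary 5.2

Here $\vartheta=3$ and $\mathsf l=1$. Also, $p\ge3/2$ is equivalent to $p'\le3$. Parts 1 and 2 follow by substitution, with $\eta$ replaced by $\min\{\eta,1/4\}$ if necessary.

For part 3, smoothness gives $\|\nabla_yF\|^2\le2(\Phi-F)$, so $\|\nabla F(x_0,y_0)\|^2\le2\Delta$. All iterates lie within $5sT=5/s$ of the start. Hence the output always has $\mathcal S\le C/\delta$.

Take $\eta=\delta^4/4$. Then $\mathbb E\mathcal S^2=O(\delta^2)$, and the cost remains $O(\delta^{-3})$ because $p'<3$. Finally, $\|\nabla_xF\|^2+\kappa\|\nabla_yF\|^2\le\kappa\mathcal S^2$. ∎

## C Appendix: Lower Bounds

In this appendix, all inner maps are the identity, the starting point is the origin, and $C$ denotes absolute constants.

### C.1 Useful Lemmas

Fix smooth nondecreasing functions $\varphi$ and $\chi$ such that:

- $\varphi=0$ on $(-\infty,1]$, and $\varphi'=1$ on $[2,\infty)$;
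- $\chi=0$ on $(-\infty,0.2]$, and $\chi=1$ on $[0.3,\infty)$.

Let $\rho(v)=(1-\chi(\|v\|/10))\,v$. This map is the identity for $\|v\|\le2$ and has norm at most $3$. Its first two derivatives are bounded independently of the dimension.

Take $\theta_1,\dots,\theta_n\in\mathbb R^d$ with $\|\theta_i\|^2\in[0.9,1.1]$. For $Y=(Y_1,\dots,Y_n)\in(\mathbb R^d)^n$, set $\chi_0=1$ and
$$\sigma_i=\langle\theta_i,\rho(Y_i)\rangle,\qquad\chi_i=\chi(\sigma_i),\qquad\Sigma_i=\sum_{j\ge i}\chi_j,\qquad w_i=\chi(\chi_{i-1})\big(1-\chi(\Sigma_i)\big).$$
For a large absolute constant $A$ and random vectors $\xi_i$ with mean $\theta_i$, define
$$U(Y;\xi)=\sum_{i=1}^n\Big[A^2\varphi(\|Y_i\|)-A\varphi(10\sigma_i)\Big]-\sum_{i=1}^nw_i\langle\xi_i,\rho(Y_i)\rangle .$$
Its mean is $U(Y)=U(Y;\theta)$.

**Lemma C.1.**

1. *$\|\nabla^2U\|\le C$, $U\ge-Cn$, $U(0)=0$ and $\|\nabla U(0)\|\le C$.*
2. *At every $Y$ and for $r\in[1,\infty]$, the gradient and Hessian of $U(\cdot;\xi)-U$ have $L^r$ norm at most $C\max_i\|\xi_i-\theta_i\|_{L^r}$.*
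3. *If $\sigma_n<0.1$, then $\|\nabla U(Y)\|\ge0.9$.*

*Proof.* The function $\Sigma_i$ is nonnegative and has a bounded, block-diagonal Hessian. Hence $\|\nabla\Sigma_i\|^2\le C\Sigma_i$. The derivatives of $\chi(\Sigma_i)$ vanish unless $\Sigma_i\le0.3$. So $w_i$ and its first two derivatives are bounded.

If $w_i$ is not identically zero near $Y$, then $\chi_{i-1}\ge0.2$ and $\Sigma_i\le0.3$. Three such indices $i<j<l$ would give $\Sigma_i\ge\chi_{j-1}+\chi_{l-1}\ge0.4$. Thus at most two terms of the second sum are active near any point. The first sum is separable, and parts 1 and 2 follow. In particular, at $\xi=\theta$ the second sum has gradient bounded by a constant $C_1$ that does not depend on $A$.

For part 3, suppose first that some $\|Y_i\|\ge2$. Block $i$ of $\nabla U$ then has norm at least $A^2-CA-C_1\ge1$, where this $C$ does not depend on $A$.

We may therefore assume that all $\|Y_i\|<2$. Block $i$ of the gradient of the first sum is $t_iY_i-10A\varphi'(10\sigma_i)\theta_i$, where $t_i\ge0$, and $t_i=0$ if $\|Y_i\|\le1$. Whenever $\sigma_i\le0.3$ and $\lambda\ge0$,
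$$\|t_iY_i-\lambda\theta_i\|\ge0.9\lambda.\tag{6}$$
This is clear if $t_i=0$. Otherwise $\|Y_i\|>1$, and the squared distance from $\theta_i$ to the ray through $Y_i$ is at least $0.9-0.09$.

If some $\sigma_i\in[0.2,0.3]$, then (6) gives $\|\nabla U\|\ge9A-C_1\ge1$.

In the remaining case, every $\chi_j$ is locally constant and equals $0$ or $1$. Let $i-1$ be the last index with $\chi_{i-1}=1$. Then $i\le n$ and $\sigma_i<0.2$. Locally, $w_i=1$ and all other $w_j$ vanish. Apply (6) with $\lambda=1+10A\varphi'(10\sigma_i)$. ∎

Now let $1\le R\le1/\delta$ and $n=\lceil1/(\delta R)\rceil$. Using the lifting of [2], set
$$f(x,y;\xi)=4\delta R\,U(y/R;\xi)-\frac1\kappa\Big\|y-\frac{\sqrt\kappa}2x\Big\|^2.\tag{7}$$

**Lemma C.2.** *Let $\kappa\ge6$ and $\epsilon\le c/\sqrt\kappa$. The mean $F$ of (7) has a $1$-Lipschitz gradient, is $1/\kappa$-strongly concave in $y$, and admits $\Delta=C$. No point with $\sigma_n(y/R)<0.1$ is $(\epsilon,\delta)$-stationary.*

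*Proof.* The mean of the first term has Hessian norm at most $C\delta\le1/\kappa$. The second term is $2/\kappa$-strongly concave in $y$ and has Hessian norm $2/\kappa+1/2$. This proves the first two claims.

Next, $\Phi\ge-C\delta Rn\ge-C$. Also $F(0,0)=0$, $\nabla_xF(0,0)=0$ and $\Phi(0)\le\frac\kappa2\|\nabla_yF(0,0)\|^2\le C$. This bounds $\Delta$.

Finally,
$$4\delta\,\nabla U(y/R)=\nabla_yF+\tfrac2{\sqrt\kappa}\nabla_xF .$$
At an $(\epsilon,\delta)$-stationary point, the right side has norm at most $3\delta$. If $\sigma_n<0.1$, the left side has norm at least $3.6\delta$. ∎

### C.2 Proof of Theorem 6.1

**The confidence term.** Let $f(x,y;\zeta)=\zeta y-y^2/(2\kappa)$ with scalar $y$. Under the first law, $\zeta=0$. Under the second, $\zeta=3\delta/\pi_0$ with probability $\pi_0=(3\delta)^{p'}$, and $\zeta=0$ otherwise. In both cases $\|\zeta\|_{L^p}\le1$, and the assumptions hold with $q=\infty$.

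The two sets $\{|\nabla_yF|\le\delta\}$ are disjoint. Under the second law, the first $N$ samples all vanish with probability $(1-\pi_0)^N$, and the algorithm then behaves as under the first law. Hence
$$\eta\ge(1-\eta)(1-\pi_0)^N,$$
which gives $N\ge c\,\delta^{-p'}\log(1/\eta)$.

**Two noise laws for (7).** In both laws, the blocks $\xi_i$ are independent.

*Dense noise.* Take $R=1$ and $\xi_i=\theta_i+\nu_i/\delta$. Here $\nu_i\sim\mathcal N(0,I/d)$, replaced by $0$ if its norm exceeds $2$. By Lemma C.1, Assumptions 3.1 and 3.2 hold almost surely with $L=C$.

*Rare noise.* Take $\pi=\delta^{p'}$, $R=\delta\pi^{1/q-1}\ge1$, and $\xi_i=\theta_ib_i/\pi$ with $b_i\sim\mathrm{Bernoulli}(\pi)$. Then $\|\xi_i-\theta_i\|_{L^r}\le C\pi^{1/r-1}$. By Lemma C.1, the gradient noise of $f$ has $L^p$ norm at most $C\delta\pi^{-1/p'}=C$. Its Hessian noise has $L^q$ norm at most $C\delta\pi^{1/q-1}/R=C$. Integrating along segments gives Assumption 3.1.

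We use rare noise only when $2+p'/q\ge p'$, which is the condition $R\le1/\delta$. Otherwise, the confidence term already dominates $\delta^{-2-p'/q}$.

**An idealized run.** Draw the $\theta_i$ independently from $\mathcal N(0,I/d)$, and let $d\to\infty$ with all other parameters fixed. With probability $1-o(1)$, every $\|\theta_i\|^2$ lies in $[0.9,1.1]$ and no Gaussian in the first $N$ samples is truncated. We may therefore analyze untruncated samples.

Regard the output as a final query, and divide the queries into phases $1,2,\dots$ as follows.

- With dense noise, each phase has $m=\lfloor(60\delta)^{-2}\rfloor$ queries.
- With rare noise, phase $i$ ends immediately after a query to a sample with $b_i=1$.

In the idealized run, a query in phase $i\le n$ is answered with $\sigma_i,\dots,\sigma_n$ replaced by zero. Then $w_l=0$ for $l>i$. The answer depends only on $\theta_1,\dots,\theta_{i-1}$ and on the blocks $\xi_1,\dots,\xi_i$ of the queried sample. It equals the true answer whenever
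$$\sigma_l<0.1\quad\text{for all }l\ge i.\tag{8}$$

We claim that, with probability $1-o(1)$, (8) holds at every idealized query in phases $1,\dots,n$. Fix $l$. Condition on the algorithm's randomness and on all variables of the other blocks.

With rare noise, the points chosen through the end of phase $l$ are independent of $\theta_l$. At each of them, $\sigma_l$ is a centered Gaussian with variance at most $9/d$.

With dense noise, these points are functions of the vectors $\xi_l$ from at most $m$ samples, which we pad to exactly $m$. Answers before phase $l$ do not involve block $l$. Hence, given $\theta_l$, these vectors are independent copies of $\theta_l+\nu_l/\delta$. Gaussian conditioning gives $\theta_l=\bar\theta+\theta'$. Here $\theta'$ is a centered Gaussian, independent of the $m$ vectors, with covariance at most $I/d$, and
$$\|\bar\theta\|^2\to\frac{m\delta^2}{1+m\delta^2}\le60^{-2}\quad\text{in probability}.$$
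Thus $\sigma_l\le3/60+o(1)$ in probability.

A union bound over the finitely many blocks and queries proves the claim. On this event, the true and idealized runs coincide through phase $n$.

**Counting phases.** With dense noise, the output lies in a phase at most $n$ whenever $N<nm$. Here $nm\ge c\delta^{-3}$.

With rare noise, each query ends the current phase with conditional probability at most $\pi$, because the relevant bit is either unexamined or known to be zero. By Markov's inequality, the output lies in a phase at most $n$ with probability at least $0.9$ whenever $N\le n/(10\pi)$. Here $n/\pi\ge\delta^{-2-p'/q}$.

In either case, with probability at least $0.9-o(1)$, the $\theta_i$ have admissible norms and the output has $\sigma_n<0.1$. By Lemma C.2, the algorithm then fails. Hence some fixed admissible $\theta$ makes it fail with probability greater than $1/2$, contrary to the hypothesis.

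We conclude that $N\ge c\max\{\delta^{-3},\,\delta^{-2-p'/q},\,\delta^{-p'}\log(1/\eta)\}$. Adjusting $c$ proves the theorem. ∎
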